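\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.2em,itemsep=1mm,topsep=1mm}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\mathrm e}
\newcommand{\he}{\hat\epsilon}
\newcommand{\cN}{\mathcal N}

\title{Exact conditions for stability and asymptotic normality of\\
stochastic approximation with Markovian noise}
\author{Claude}
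\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic approximation with step sizes $\epsilon_0k^{-\alpha}$, driven by an aperiodic positive Harris chain, when the Lipschitz coefficient of the update is an unbounded function $L$ of the state. We prove that a moment condition on one excursion of the chain is necessary and sufficient for all such recursions with a stable mean flow to be stable in $L^p$. The same condition yields the optimal error rate and, for $\alpha>1/2$, the Polyak--Ruppert central limit theorem with convergence of $p$th moments. For constant steps it is equivalent to a drift inequality, which admits coefficients exponentially larger than those allowed by existing results under Donsker--Varadhan conditions. We then determine how many stationary moments the coefficient must have, in terms of H\"older exponents $r_m\in[1,m]$ of the chain. The threshold for $L^p$ stability is $p\sup_m r_m$. It equals $p(1+|\varrho|)/(1-|\varrho|)$ for a Gaussian autoregression with correlation $\varrho$. For linear recursions with bounded additive noise on a chain with an $L^2$ spectral gap, the threshold for the central limit theorem is $\sup_m 2r_m/\{1+(2m-1)\alpha\}$. It equals $2/(1+\alpha)$ for independent data and never exceeds $1/\alpha$.

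\medskip\noindent
\emph{MSC2020:} Primary 62L20, 60J05; secondary 60F05.\\
\emph{Keywords:} stochastic approximation, Polyak--Ruppert averaging, Markov chain, moment stability, hypercontractivity.
\end{abstract}

\section{Introduction}

Stochastic approximation \citep{RM51} looks for a root $\theta^*$ of $\bar F(\theta)=\int F(\theta,x)\,\pi(dx)$ by reading observations $X_1,X_2,\ldots$ one at a time and setting
\begin{equation}\label{eq:sa}
\theta_k=\theta_{k-1}-\epsilon_kF(\theta_{k-1},X_k),\qquad \epsilon_k=\epsilon_0k^{-\alpha}.
\end{equation}
Inference on $\theta^*$ is usually based on the average $\bar\theta_n=n^{-1}\sum_{k=1}^n\theta_k$ of \citet{Ruppert88} and \citet{PJ92}. Mean-square guarantees and Berry--Esseen bounds for this average typically start from the estimate
\begin{equation}\label{eq:goal}
\E|\theta_n-\theta^*|^p\le C\epsilon_n^{p/2}.
\end{equation}

In temporal difference learning and adaptive filtering, the observations form a Markov chain with invariant law $\pi$. The Lipschitz constant $L(x)$ of $F(\cdot,x)$ is then of the order of the squared length of a feature vector, and it is often unbounded. A step with $\epsilon_kL(X_k)$ large can multiply the error. Under dependence such steps come in clusters, and the product over a cluster may fail to have moments even when $L$ has all of them.

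Much of the literature avoids this by taking the coefficients bounded; see \citet{SY19}, \citet{SSMN25} and, for independent data, \citet{BMNS26}. For unbounded coefficients, \citet{GLW97} treated the least mean squares algorithm under exponential moment conditions on the squared regressors. \citet{Mou98} analysed constant-step matrix products by perturbing the transition operator of a geometrically ergodic chain. The closest general results are those of \citet{DMNSW21} for linear and \citet{BCDKM25} for nonlinear recursions. Both assume a drift condition of Donsker--Varadhan type,
\begin{equation}\label{eq:dv}
PV\le \e^{-W+b\one_D}V,\qquad\text{together with}\qquad L=o(W).
\end{equation}
The second paper also gives a queueing example in which the chain is geometrically ergodic and the second moment of $\theta_n$ diverges. \citet{LW26} study Gaussian limits for stochastic gradient descent when stationary moments do not exist.

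Our starting point is a paper of \citet{CQZ26}. On the way to a Berry--Esseen bound for scalar linear recursions, they prove \eqref{eq:goal} with $p=4$ from only four moments of the coefficients, under the one-step domination $P(x,\cdot)\le K\pi$. This hypothesis looks unrelated to \eqref{eq:dv}, and it raises two questions. What condition is really needed for \eqref{eq:goal}? And for a given chain, how many moments of the coefficient are needed for stability, and how many for asymptotic normality?

We answer both. Let $\tau$ be the return time to a small set. We show that \eqref{eq:goal} holds for all recursions whose coefficients are $O(L)$ and whose mean flow is exponentially stable if and only if
\[
\E\prod_{j=1}^{\tau}\bigl\{1+\lambda j^{-\alpha}L(X_j)\bigr\}^p<\infty\qquad\text{for every }\lambda>0 .
\]
For $\alpha>1/2$ the same condition gives the central limit theorem for $\bar\theta_n$ with convergence of $p$th moments. When it fails, some scalar linear recursion has moments that outgrow every polynomial. As one consequence, $L=o(W)$ in \eqref{eq:dv} can be replaced by $L=O(\e^{W/p})$.

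For the second question, let $r_m$ be the critical exponent $r$ for which $f\in L^r(\pi)$ makes every product $f(X_{k_1})\cdots f(X_{k_m})$ over distinct times integrable. The critical numbers of moments are
\[
p\sup_m r_m\quad\text{for stability in }L^p,\qquad\qquad
\sup_m\frac{2r_m}{1+(2m-1)\alpha}\quad\text{for asymptotic normality}.
\]
The first is finite exactly when a power of $P$ is hyperbounded. Moreover, $p$ moments suffice exactly when one-step domination holds almost everywhere, so the hypothesis of \citet{CQZ26} is necessary for their moment bound. The second number is always below $2$, whereas the classical theorems \citep{PJ92,Fort15} require square-integrable multiplicative noise. To our knowledge this threshold is new even for independent data.

The proofs observe the recursion at successive visits to a small set. On that time scale the multipliers have uniformly bounded conditional moments, as in the setting of \citet{CQZ26}. Like them, and following \citet{BMP90}, we correct the iterate by the solution of a Poisson equation. Cutting multiplicative functionals into excursions is a classical device \citep{NN87,KM05,Col09}. We also use the known facts that hyperboundedness decouples distant blocks \citep{CK88} and, for an ergodic chain, produces a spectral gap \citep{Wu00}. Short proofs of both are included.

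Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. The lemmas used there are proved in two appendices.

\section{Main results}\label{sec:main}

Let $(X_k)_{k\ge0}$ be a homogeneous Markov chain with kernel $P$ on a standard Borel space $S$. We write $\E_\nu$ when $X_0\sim\nu$ and $\E_x$ when $X_0=x$. The initial value $\theta_0$ is deterministic, and $p\ge2$ is a real number. The following assumption is in force throughout.

\begin{assumption}\label{ass:chain}
The chain is aperiodic and positive Harris recurrent, with invariant probability $\pi$.
\end{assumption}

An \emph{envelope} is a measurable $L:S\to[1,\infty)$ with $\pi(L)<\infty$. A set $D$ is small if, for some $m$, the measures $P^m(x,\cdot)$, $x\in D$, have a common nonzero minorant. We call $D$ a \emph{base} for $L$ if it is small, $\pi(D)>0$, and $L$ is bounded on $D$. Bases always exist \citep[Chapter~5]{MT09}. Put $\tau=\tau_D=\min\{k\ge1:X_k\in D\}$.

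\begin{assumption}\label{ass:F}
The map $F:\R^d\times S\to\R^d$ is measurable and, for some $\theta^*\in\R^d$ and $\ell\in(0,\infty)$,
\begin{equation}\label{eq:env}
|F(\theta^*,x)|\le\ell L(x),\qquad |F(\theta,x)-F(\theta',x)|\le\ell L(x)|\theta-\theta'| .
\end{equation}
For some $c,C>0$, all solutions of $\dot\vartheta=-\bar F(\vartheta)$ satisfy $|\vartheta(t)-\theta^*|\le C\e^{-ct}|\vartheta(0)-\theta^*|$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
There is an invertible matrix $\bar A$ such that $|\bar F(\theta)-\bar A(\theta-\theta^*)|\le C|\theta-\theta^*|^2$ for all $\theta$.
\end{assumption}

Both assumptions hold for $F(\theta,x)=A(x)\theta-b(x)$ if $|A|+|b|=O(L)$ and the eigenvalues of $\bar A=\pi(A)$ have positive real parts. We write $\delta(x)=F(\theta^*,x)$, and $\Gamma$ for the limit of the covariance matrix of $n^{-1/2}\sum_{k\le n}\delta(X_k)$. The existence of this limit is part of each statement in which it appears.

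\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$, let $L$ be an envelope with base $D$, and let $\cN$ be a family of initial laws containing the point mass at each $x\in D$. The following are equivalent.
\begin{enumerate}
\item For every $\lambda>0$,
\begin{equation}\label{eq:exc}
\sup_{\nu\in\cN}\E_\nu\prod_{j=1}^{\tau}\bigl\{1+\lambda j^{-\alpha}L(X_j)\bigr\}^p<\infty .
\end{equation}
\item For every $d$, every $F$ satisfying Assumption~\ref{ass:F}, every $\epsilon_0>0$ and every $\theta_0$,
\[
\sup_{\nu\in\cN}\E_\nu|\theta_n-\theta^*|^p=O(n^{-\alpha p/2}).
\]
\item For every scalar $F(\theta,x)=a(x)\theta$ with $|a|=O(L)$ and $\pi(a)>0$, and for $\epsilon_0=\theta_0=1$, the sequence $\sup_{\nu\in\cN}\E_\nu|\bar\theta_n|^p$ is bounded by a polynomial in $n$.
\end{enumerate}
If $\alpha>1/2$, they are also equivalent to the following.
\begin{enumerate}[start=4]
\item For every $F$ satisfying Assumptions~\ref{ass:F} and \ref{ass:smooth}, and all $\epsilon_0$ and $\theta_0$, we have $\sup_{\nu\in\cN}\E_\nu|\bar\theta_n-\theta^*|^p=O(n^{-p/2})$. Under each $\nu\in\cN$,
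\begin{equation}\label{eq:clt}
\sqrt n(\bar\theta_n-\theta^*)\Longrightarrow N(0,\bar A^{-1}\Gamma\bar A^{-\top}),
\end{equation}
and all moments of order at most $p$ converge.
\end{enumerate}
\end{theorem}

For constant steps the criterion takes the form of a drift inequality. This is also the easiest way to check \eqref{eq:exc}.

\begin{theorem}\label{thm:drift}
Let $L$ be an envelope with base $D$. The following are equivalent.
\begin{enumerate}
\item There are a measurable $V:S\to[1,\infty]$ and constants $\rho<1$, $K<\infty$ such that
\begin{equation}\label{eq:drift}
\sup_DPV<\infty,\qquad PV\le\min\{\rho,KL^{-p}\}\,V\quad\text{on }S\setminus D .
\end{equation}
\item For every $F$ satisfying Assumption~\ref{ass:F} and every $\theta_0$, there are $c,C>0$ such that, for all sufficiently small constant steps $\epsilon_k\equiv\epsilon$ and all $n$,
\[
\sup_{x\in D}\E_x|\theta_n-\theta^*|^p\le C(\e^{-c\epsilon n}+\epsilon^{p/2}).
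\]
\item For every scalar $F(\theta,x)=a(x)\theta$ with $|a|=O(L)$ and $\pi(a)>0$, and for $\theta_0=1$, some constant step $\epsilon>0$ gives $\sup_n\sup_{x\in D}\E_x|\theta_n|^p<\infty$.
\end{enumerate}
Under \eqref{eq:drift} we have $\pi(V)<\infty$. Moreover, for every $R$, the bound in \textup{(ii)} holds uniformly over $\cN=\{\nu:\nu(PV)\le R\}$, and \eqref{eq:exc} holds for this family, for all $\alpha\in(0,1)$ and $\lambda>0$.
\end{theorem}

\begin{remark}
Suppose that the first inequality in \eqref{eq:dv} holds with $\inf W>0$ and with $V$ bounded on $D$. Then \eqref{eq:drift} holds as soon as $L=O(\e^{W/p})$. If instead $P(x,\cdot)\le K\pi$ and $L\in L^p(\pi)$, then \eqref{eq:drift} holds with $V=L^p$ and $D$ a sublevel set of $L$. Here $PV$ is bounded, so all initial laws are allowed. Thus the drift hypothesis of \citet{DMNSW21} and \citet{BCDKM25} and the domination hypothesis of \citet{CQZ26} are special cases of one necessary and sufficient condition.
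\end{remark}

We now ask what follows from $L\in L^q(\pi)$ alone, where $q\ge1$. To exclude a trivial case, assume in the next two theorems that $\pi$ is not carried by a finite set. For a finite nonempty $I\subset\mathbb N$, define
\[
r(I)=\inf\Bigl\{r>0:\ \E_\pi\prod_{k\in I}f(X_k)<\infty\text{ for all }0\le f\in L^r(\pi)\Bigr\},
\]
and put $r_m=\sup_{|I|=m}r(I)$ and $r_\infty=\sup_mr_m$. Then $1=r_1\le r_2\le\cdots$, and $r_m\le m$ by H\"older's inequality. Call the chain \emph{hyperbounded} if some power of $P$ is bounded from $L^2(\pi)$ to $L^t(\pi)$ for some $t>2$.

\begin{theorem}\label{thm:moments}
\leavevmode
\begin{enumerate}
\item If $q>pr_\infty$, every envelope $L\in L^q(\pi)$ satisfies \eqref{eq:drift} for some base. Hence the bounds and limits in Theorems~\ref{thm:main} and \ref{thm:drift} hold from $\pi$ and from $\pi$-almost every point.
\item If $q<pr_\infty$, then for any positive step sizes there is $a\in L^q(\pi)$ with $a\ge1$ such that the recursion $\theta_k=\{1-\epsilon_ka(X_k)\}\theta_{k-1}$, $\theta_0=1$, has $\E_\pi|\theta_n|^p=\infty$ for all large $n$.
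\item If the chain is hyperbounded, then $r_\infty<\infty$. Otherwise $r_m=m$ for all $m$.
\item Let $q\ge p$. The conclusion of \textup{(i)} holds if
\begin{equation}\label{eq:hyp}
P\text{ is bounded from }L^{2q/(q+p)}(\pi)\text{ to }L^{2q/(q-p)}(\pi).
\end{equation}
The converse is true if $P$ is reversible or if $q=p$. For $q=p$, condition \eqref{eq:hyp} says that $P(x,\cdot)\le K\pi$ for some $K$ and $\pi$-almost all $x$.
\end{enumerate}
\end{theorem}

Convergence in distribution needs far fewer moments, and it depends on the whole sequence $(r_m)$. Say that the chain has a \emph{spectral gap} if $\|P^n-\pi\|_{L^2(\pi)\to L^2(\pi)}\to0$. The convergence is then geometric. Every hyperbounded chain has a spectral gap (Lemma~\ref{lem:holder}).

\begin{theorem}\label{thm:clt}
Suppose that the chain has a spectral gap, $X_0\sim\pi$ and $\alpha\in(1/2,1)$. Put
\[
q_c=\sup_{m\ge1}\frac{2r_m}{1+(2m-1)\alpha}\in\Bigl[\frac2{1+\alpha},\frac1\alpha\Bigr].
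\]
\begin{enumerate}
\item Let $q>q_c$ and $F(\theta,x)=A(x)(\theta-\theta^*)+\delta(x)$. Assume that $|A|\in L^q(\pi)$, that the eigenvalues of $\bar A=\pi(A)$ have positive real parts, and that $\delta$ is bounded with $\pi(\delta)=0$. Then \eqref{eq:clt} holds for all $\epsilon_0$ and $\theta_0$.
\item Let $q<q_c$ and $\epsilon_0>0$, and let $(\zeta_k)$ be independent symmetric signs, independent of the chain. There is $a\in L^q(\pi)$ with $a\ge1$ such that, for
\[
\theta_k=\theta_{k-1}-\epsilon_k\{a(X_k)\theta_{k-1}+\zeta_k\},\qquad\theta_0=0,
\]
the sequence $\sqrt n\,\bar\theta_n$ is not tight.
\end{enumerate}
\end{theorem}

The recursion in (ii) has the form in (i) for the chain $(X_k,\zeta_k)$, which has the same exponents $r_m$. Under independence or one-step domination, $r_m\equiv1$ and $q_c=2/(1+\alpha)$. At the other extreme is the uniformly ergodic chain that stays put with probability $1/2$ and otherwise draws a new point from $\pi$. It has $r_m=m$. No number of moments then guarantees stability, yet $q_c=1/\alpha$. Gaussian autoregressions lie between the two.

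\begin{corollary}\label{cor:gauss}
Let $X_k=\varrho X_{k-1}+\sqrt{1-\varrho^2}\,\zeta_k$ be stationary, with $|\varrho|<1$ and independent standard normal $\zeta_k$. Then $r_m$ is the largest eigenvalue of $(|\varrho|^{|i-j|})_{i,j\le m}$. For $\alpha\in(0,1)$, the bound \eqref{eq:goal} holds for all recursions satisfying Assumption~\ref{ass:F} with an envelope in $L^q(\pi)$ if and only if
\[
q\ge p\,\frac{1+|\varrho|}{1-|\varrho|}.
\]
For $\alpha>1/2$, we have $q_c=2/(1+\alpha)$ if and only if $|\varrho|\le2\alpha/(1+\alpha)$.
\end{corollary}

Theorems~\ref{thm:main} and \ref{thm:drift} also give sharp answers for specific envelopes, without hyperboundedness.

\begin{corollary}\label{cor:examples}
Let $\alpha\in(0,1)$ and $s>0$.
\begin{enumerate}
\item For $L\equiv1$, condition \textup{(i)} of Theorem~\ref{thm:main} holds if and only if $\sup_{\nu\in\cN}\E_\nu\exp(\lambda\tau^{1-\alpha})<\infty$ for all $\lambda$.
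\item Consider the M/M/1 chain started at $0$, which moves from $x$ to $x+1$ with probability $u\in(0,1/2)$ and otherwise to $(x-1)^+$. For $L(x)=(1+x)^s$, that condition holds if and only if $s<\alpha$.
\item Let $X_k=\varrho X_{k-1}+\zeta_k$ with $0<|\varrho|<1$, where the $\zeta_k$ are i.i.d., have a density, and satisfy $\E|\zeta_1|^s<\infty$. Put
\[
\psi(c)=\E\exp\{c\log^2(1+|\zeta_1|)\},\qquad c_*=\frac{ps}{2\log(1/|\varrho|)} .
\]
If $\psi(c)<\infty$ for some $c>c_*$, then $L(x)=(1+|x|)^s$ satisfies \eqref{eq:drift}. If $\psi(c)=\infty$ for some $c<c_*$, then $\theta_k=(1-\epsilon_k|X_k|^s)\theta_{k-1}$, with $\theta_0=1$ and $X_0=0$, has $\sup_n\E|\theta_n|^p=\infty$.
\end{enumerate}
\end{corollary}

The counterexample of \citet{BCDKM25} corresponds to $s=1$ in (ii). Part (iii) with $s=p=2$ concerns least squares in mean square. If $\log|\zeta_1|\sim N(0,\sigma^2)$, so that the regressors have all moments, the algorithm is stable for $|\varrho|<\e^{-4\sigma^2}$ and unstable for $|\varrho|>\e^{-4\sigma^2}$.

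\begin{remark}
Necessity in these theorems refers to a class of recursions. An individual recursion may be stable because of additional structure. The kernel $P$ does not depend on $\theta$ here, whereas \citet{BCDKM25} allow it to. We do not decide the boundary case $q=q_c$, nor the case $q=pr_\infty$ beyond Theorem~\ref{thm:moments}(iv), and we claim no rate in \eqref{eq:clt}.
\end{remark}

\section{Proofs of main results}\label{sec:proofs}

We first describe the decomposition and state the lemmas, and then prove the results in order. We use Kac's formula, the ergodic theorem and convergence in total variation for Harris chains \citep[Chapters~10, 13 and 17]{MT09}. We also use Burkholder's inequality and the martingale central limit theorem \citep{HH80}. Constants $c,C>0$ may change from line to line. After a translation, $\theta^*=0$.

\subsection{Main idea of the proofs}

Let $T_0=0$, and let $T_1<T_2<\cdots$ be the times $k\ge1$ at which $X_k\in D$. The $i$th excursion consists of the times $T_i<k\le T_{i+1}$. Put
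\[
\tau_i=T_{i+1}-T_i,\qquad\he_i=\epsilon_{T_i},\qquad t_n=\sum_{k=1}^n\epsilon_k,\qquad N(n)=\min\{i\ge1:T_i\ge n\}\le n .
\]
Write $\E^i$ for conditional expectation given the chain up to time $T_i$. For a function $H(z,x)$, let
\[
H_i(z)=\sum_{j=1}^{\tau_i}H(z,X_{T_i+j}).
\]
We estimate sums over excursions by indexing each excursion by its starting time:
\begin{equation}\label{eq:reindex}
\sum_{1\le i<N(n)}Y_i=\sum_{k=1}^{n-1}\one_D(X_k)\,Y_{N(k)} .
\end{equation}

The sequence $Z_i=\theta_{T_i}$ is again a stochastic approximation, with $Z_{i+1}\approx Z_i-\he_iF_i(Z_i)$. Its increment and the error in this approximation are controlled by the product in \eqref{eq:exc}, with prefactors $\he_i$ and $\he_i^2$. The product enters both bounds to the first power, so no moment is lost. For Theorem~\ref{thm:clt} we discard the excursions whose product is too large. The condition $q>q_c$ allows a cutoff at which only finitely many are discarded while the remaining recursion is stable in mean square.

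Since $L\ge1$, doubling $\lambda$ multiplies the $j$th factor $1+\lambda j^{-\alpha}L(X_j)$ by at least $1+\lambda j^{-\alpha}/(1+\lambda)$. Hence, for $\alpha\in[0,1)$,
\begin{equation}\label{eq:double}
\prod_{j=1}^n\{1+2\lambda j^{-\alpha}L(X_j)\}\ge\exp\Bigl(\frac{\lambda n^{1-\alpha}}{2+2\lambda}\Bigr)\prod_{j=1}^n\{1+\lambda j^{-\alpha}L(X_j)\}.
\end{equation}
We also record that
\begin{equation}\label{eq:steps}
0\le\epsilon_k-\epsilon_{k+j}\le j\epsilon_k^2\qquad\text{whenever }\alpha/k\le\epsilon_k .
\end{equation}

\subsection{Preliminary lemmas}

The first four lemmas concern the recursion. They assume Assumption~\ref{ass:F} and allow $\alpha\in[0,1)$. Their proofs are in Appendix~\ref{app:A}. We begin with a converse Lyapunov statement.

\begin{lemma}\label{lem:lyap}
There is a continuous $U:\R^d\to[0,\infty)$, smooth away from $0$, such that for $z\ne0$,
\[
c|z|\le U(z)\le C|z|,\quad|\nabla U(z)|\le C,\quad|\nabla^2U(z)|\le C/|z|,\quad\nabla U(z)\cdot\bar F(z)\ge c|z| .
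\]
\end{lemma}

The next lemma solves the Poisson equation of the chain observed on $D$.

\begin{lemma}\label{lem:poisson}
Suppose that $\sup_{x\in D}\E_x\sum_{j\le\tau}L(X_j)<\infty$. Let $H$ be a scalar or vector function satisfying bounds of the form \eqref{eq:env}, and put $\bar H(z)=\int H(z,x)\pi(dx)$. There is a function $g$ on $\R^d\times D$, $C$-Lipschitz in $z$ and with $|g(z,x)|\le C(1+|z|)$, such that
\[
\xi_i(z)=H_i(z)+g(z,X_{T_{i+1}})-g(z,X_{T_i})-\bar H(z)/\pi(D)
\]
satisfies $\E^i\xi_i(z)=0$ for $i\ge1$. If $H(0,\cdot)=0$, then $\xi_i(0)=0$. If $\bar H=0$, then for any sequence $(Z_i)$ and $1\le i_0\le i_1$,
\begin{equation}\label{eq:poisson}
\Bigl|\sum_{i_0\le i<i_1}\{H_i(Z_i)-\xi_i(Z_i)\}\Bigr|\le C\Bigl(1+|Z_{i_0}|+|Z_{i_1}|+\sum_{i_0\le i<i_1}|Z_{i+1}-Z_i|\Bigr).
\end{equation}
\end{lemma}

The motion within one excursion is controlled pathwise.

\begin{lemma}\label{lem:excursion}
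Let $\lambda\ge\ell\epsilon_0$ and $i\ge0$. Put $L_j=L(X_{T_i+j})$, $z_j=\theta_{T_i+j}$ and
\[
M_i=\tau_i^2\prod_{j=1}^{\tau_i}(1+\lambda j^{-\alpha}L_j).
\]
Then $1+|z_j|\le M_i(1+|z_0|)$ for $j\le\tau_i$. With sums over $1\le j\le\tau_i$ and $C=C(\ell,\lambda)$,
\begin{equation}\label{eq:path}
\sum_jL_j\le CM_i,\quad\ \tau_i\sum_jL_j(1+|z_{j-1}|)\le CM_i(1+|z_0|),\quad\ \sum_jL_j|z_{j-1}-z_0|\le C\he_iM_i(1+|z_0|).
\end{equation}
\end{lemma}

The following stability estimate is stated for a general sequence, because we apply it both to $\theta_{T_i}$ and to a truncated version.

\begin{lemma}\label{lem:stable}
Let $B\ge1$ and $\eta_0>0$, and suppose that $\sup_{x\in D}\E_x\sum_{j\le\tau}L(X_j)\le B$. There are $\omega,\eta>0$, depending only on $F,P,L,D,p,B,\eta_0$, with the following property. Let $k_0\ge1$ be such that $\alpha/k\le\epsilon_k\le\omega^2$ for all $k\ge k_0$, and put $i_0=N(k_0)$. For $i\ge i_0$, let $Z_i$ be determined by the chain up to time $T_i$. Put
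\[
y_i=Z_{i+1}-Z_i,\qquad W_i=\exp\{\eta_0(t_{T_{i+1}}-t_{T_i})\},\qquad b_i=\omega|Z_i|+B\he_i^{1/2},
\]
and suppose that, for $i\ge i_0$,
\begin{equation}\label{eq:hyps}
\E^i(W_i\tau_i^p)\le B,\qquad\bigl|\E^i\{y_i+\he_iF_i(Z_i)\}\bigr|\le\he_ib_i,\qquad\E^i(W_i|y_i|^p)\le\he_i^{p/2}b_i^p .
\end{equation}
Then, with $J=\E\{\exp(\eta_0t_{T_{i_0}})(1+|Z_{i_0}|)^p\}$,
\[
\E|Z_{N(n)}|^p\le C(J\e^{-\eta t_n}+\epsilon_n^{p/2}),\qquad n\ge k_0 .
\]
The constant $C$ does not depend on the initial law. For $\alpha=0$ it does not depend on $\epsilon_0$.
\end{lemma}

The remaining three lemmas concern the chain and are proved in Appendix~\ref{app:B}. The first upgrades the mere finiteness in the definition of $r_m$ to a uniform inequality.

\begin{lemma}\label{lem:holder}
\leavevmode
\begin{enumerate}
\item Let $r\ge1$. If $\E_\pi\prod_{k\in I}f(X_k)<\infty$ for all $0\le f\in L^r(\pi)$, then there is $K_I$ with $\E_\pi\prod_{k\in I}f_k(X_k)\le K_I\prod_{k\in I}\|f_k\|_r$ for all $f_k\ge0$.
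\item If $r_m<m$ for some $m$, the chain is hyperbounded. A hyperbounded chain has a spectral gap and satisfies $r_\infty<\infty$.
\item Let $1\le m\le\infty$ and $r_m<r<\infty$. There is $K$ such that
\[
\E_\pi\prod_{k\in I}f(X_k)\le(K\|f\|_r)^{|I|}\qquad\text{for all }f\ge0\text{ and all finite }I\text{ with }|I|\le m .
\]
\end{enumerate}
\end{lemma}

The next lemma converts stationary bounds into bounds that are uniform on a suitable set.

\begin{lemma}\label{lem:base}
Suppose that the chain has a spectral gap. Let $\pi(D_0)>0$ and $\mathcal D=\{D\subset D_0:\pi(D)\ge\pi(D_0)/2\}$.
\begin{enumerate}
\item There is $h$ such that $\|(\chi P\chi)^h\|_{L^2\to L^2}\le1-\pi(D_0)/4$ for all $D\in\mathcal D$, where $\chi=\one_{S\setminus D}$. In particular, $\Pp_\pi(\tau_D>n)\le C\e^{-cn}$ uniformly over $\mathcal D$.
\item Let $0\le\Phi_1\le\Phi_2\le\cdots$ be functionals of the path with $\sup_{D\in\mathcal D}\E_\pi\Phi_{\tau_D}<\infty$. Then some $D\in\mathcal D$ satisfies $\sup_{x\in D}\E_x\Phi_{\tau_D}<\infty$.
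\end{enumerate}
\end{lemma}

The last lemma provides the cutoff for Theorem~\ref{thm:clt}. Put $h_k=\lceil\log^2k\rceil$ and
\[
\sigma_1=\sum_{j=1}^\tau L(X_j),\qquad\Pi_k'=\prod_{j=1}^\tau\{1+\epsilon_kL(X_j)\}-1,\qquad\Pi_k''=\Pi_k'-\epsilon_k\sigma_1 .
\]

\begin{lemma}\label{lem:good}
In the setting of Theorem~\ref{thm:clt}, let $L\in L^q(\pi)$ be an envelope with $q>q_c$. There are a base $D$, numbers $q_1\in(q_c,2)$ and $\gamma>0$, and events $G_k\subset\{\tau\le h_k\}$ determined by $X_1,\ldots,X_\tau$, such that $\E_\pi\e^{\gamma\tau}<\infty$ and, for all $x\in D$ and all large $k$,
\begin{align*}
&\E_x(\e^{\gamma\tau}+\sigma_1^{q_1})\le C,&&\Pp_x(G_k^c)\le Ck^{-1-\gamma},\\
&\E_x\{(\Pi_k')^2;G_k\}\le Ck^{-\gamma}\epsilon_k,&&\E_x(\Pi_k'';G_k)+\epsilon_k\E_x(\sigma_1;G_k^c)\le Ck^{-\gamma}(\epsilon_k/k)^{1/2}.
\end{align*}
In particular, $\E_x(\Pi_k';G_k)\le C\epsilon_k$.
\end{lemma}

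\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each of (ii) and (iv) clearly implies (iii).

\emph{Step 1: \textup{(iii)} implies \textup{(i)}.} Fix $\lambda$. Let $a=-2\lambda L$ outside $D$, and on $D$ let $a$ be a constant so large that $\pi(a)>0$. On $\{\tau>n\}$ the iterates $\theta_1,\ldots,\theta_n$ are positive, so $n\bar\theta_n\ge\theta_n$, and $\theta_n$ is the left side of \eqref{eq:double}. Therefore
\begin{equation}\label{eq:necessity}
\E_\nu\prod_{j=1}^\tau\{1+\lambda j^{-\alpha}L(X_j)\}^p
\le(1+\lambda\sup_DL)^p\sum_{n\ge0}\e^{-cn^{1-\alpha}}\,\E_\nu(|\theta_n|^p;\tau>n).
\end{equation}
By (iii), the right side is bounded over $\cN$.

\emph{Step 2: \textup{(i)} implies \textup{(ii)}.} Take $\lambda=\ell\epsilon_0$ in Lemma~\ref{lem:excursion}. By \eqref{eq:exc} at $2\lambda$ and \eqref{eq:double}, there is $c_0>0$ with
\begin{equation}\label{eq:Mmom}
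\sup_{\nu\in\cN}\E_\nu\{M_0^p\exp(c_0\tau_0^{1-\alpha})\}\le C,\qquad\E^i\{M_i^p\exp(c_0\tau_i^{1-\alpha})\}\le C\quad(i\ge1).
\end{equation}
Since $t_{k+j}-t_k\le\epsilon_0j^{1-\alpha}/(1-\alpha)$, we can fix $\eta_0$ so that $W_i\le\exp(c_0\tau_i^{1-\alpha})$. Put $Z_i=\theta_{T_i}$ and $y_i=Z_{i+1}-Z_i$. By \eqref{eq:path},
\begin{equation}\label{eq:move}
\max_{j\le\tau_i}|\theta_{T_i+j}-Z_i|\le C\he_iM_i(1+|Z_i|).
\end{equation}
By \eqref{eq:path} and \eqref{eq:steps}, once $\alpha/T_i\le\he_i$,
\[
|y_i+\he_iF_i(Z_i)|\le C\he_i^2M_i(1+|Z_i|).
\]
Choose $B$ large, take $\omega$ from Lemma~\ref{lem:stable}, and then choose $k_0$ large. With these choices \eqref{eq:hyps} holds. At most $k_0$ excursions precede $T_{N(k_0)}$, and each multiplies $\e^{\eta_0t_k}(1+|\theta_k|)^p$ by at most $W_iM_i^p$. So $J\le C^{k_0}(1+|\theta_0|)^p$, and the same bound covers the times before $k_0$. The lemma gives
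\begin{equation}\label{eq:return}
\E_\nu|Z_{N(n)}|^p\le C(\e^{-\eta t_n}+\epsilon_n^{p/2}),\qquad n\ge1,\ \nu\in\cN .
\end{equation}

It remains to compare $\theta_n$ with $Z_{N(n)}$. Let $i_*=N(n)-1$ be the index of the excursion containing $n$, and put $\Xi_n=M_{i_*}(1+|Z_{i_*}|)$. Split according to the value $k$ of $T_{i_*}$, which forces $\tau_{i_*}\ge n-k$. Then \eqref{eq:Mmom} and \eqref{eq:return} give
\begin{equation}\label{eq:last}
\E_\nu(\he_{i_*}\Xi_n)^p\le C\sum_{k=0}^{n-1}\epsilon_k^p\exp\{-c_0(n-k)^{1-\alpha}\}\le C\epsilon_n^p,
\end{equation}
because $\epsilon_k\le(n-k+1)\epsilon_n$. By \eqref{eq:move}, $\|\theta_n-Z_{N(n)}\|_p\le C\epsilon_n$, which proves (ii). Since $\he_{i_*}\ge\epsilon_n$, we also have $\|\Xi_n\|_p\le C$.

\emph{Step 3: linearization of the average.} Assume (i), $\alpha>1/2$ and Assumption~\ref{ass:smooth}. Below, $\|\cdot\|_p$ is taken under $\Pp_\nu$, and constants are uniform over $\cN$. Let $H$ and $\xi_i$ be as in Lemma~\ref{lem:poisson}, with $\bar H=0$. We claim that
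\begin{equation}\label{eq:centered}
\Bigl\|\sum_{k=1}^nH(\theta_{k-1},X_k)-\sum_{1\le i<N(n)}\xi_i(0)\Bigr\|_p\le Cn^{1-\alpha}.
\end{equation}
By \eqref{eq:path}, removing excursion $0$ and completing excursion $i_*$ changes the first sum by at most $C(M_0+\Xi_n)$. Next replace $\theta_{k-1}$ by $Z_i$ on the $i$th excursion, and apply \eqref{eq:poisson}. By \eqref{eq:path} and \eqref{eq:move}, this gives $\sum_i\xi_i(Z_i)$ with an error of at most
\[
C\Bigl\{1+|Z_1|+|Z_{N(n)}|+\sum_{1\le i<N(n)}\he_iM_i(1+|Z_i|)\Bigr\}.
\]
By \eqref{eq:reindex}, this has norm at most $Ct_n$. Finally, $|\xi_i(Z_i)-\xi_i(0)|\le CM_i|Z_i|$. Burkholder's inequality, \eqref{eq:reindex} applied to the square function, and \eqref{eq:return} bound the norm of the sum of these differences by $Ct_n^{1/2}$. This proves \eqref{eq:centered}.

For any function with $|\phi(z)|\le C|z|$, summation by parts and (ii) give
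\begin{equation}\label{eq:parts}
\Bigl\|\sum_{k=1}^n\frac{\phi(\theta_{k-1})-\phi(\theta_k)}{\epsilon_k}\Bigr\|_p\le Cn^{\alpha/2}.
\end{equation}
Take $\phi(z)=z$ and $H=F-\bar F$, and write $\xi_i=\xi_i(0)$ for this $H$. We obtain
\begin{equation}\label{eq:lin}
\Bigl\|\sum_{k=1}^n\bar F(\theta_{k-1})+\sum_{1\le i<N(n)}\xi_i\Bigr\|_p\le C(n^{\alpha/2}+n^{1-\alpha})=o(\sqrt n).
\end{equation}

We must replace $\bar F(z)$ by $\bar Az$ without using moments of order $2p$. The difference is at most $C\min(|z|^2,|z|)$. Let $\Psi=(1+U^2)^{1/2}-1$. By Lemma~\ref{lem:lyap},
\[
|\nabla\Psi|\le C\min(|z|,1),\qquad|\nabla^2\Psi|\le\frac C{1+|z|},\qquad\nabla\Psi\cdot\bar F\ge c\min(|z|^2,|z|).
\]
Hence $H=\nabla\Psi\cdot(F-\bar F)$ satisfies \eqref{eq:env}, with $\bar H=0$ and $H(0,\cdot)=0$. Taylor's formula gives
\[
\Bigl|\frac{\Psi(\theta_{k-1})-\Psi(\theta_k)}{\epsilon_k}-\nabla\Psi(\theta_{k-1})\cdot F(\theta_{k-1},X_k)\Bigr|\le CL(X_k)(1+|\theta_{k-1}|)\min\{1,\epsilon_kL(X_k)\}.
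\]
By \eqref{eq:path}, the right sides add up over the $i$th excursion to at most $C(1+|Z_i|)M_i'$, where $M_i'=M_i\min(1,\he_iM_i)$. For $i\ge1$ we have $\E^iM_i'\le C\he_i$, since $p\ge2$. Subtracting these conditional means and using Burkholder's inequality, we get
\[
\Bigl\|\sum_{1\le i<N(n)}(1+|Z_i|)M_i'\Bigr\|_p\le Ct_n+C\Bigl\{\sum_{k<n}(\epsilon_k+\mu_k^{2/p})\Bigr\}^{1/2},
\]
where
\[
\mu_k=\int_D\E_x\{M_0\min(1,\epsilon_kM_0)\}^p\,(\nu P^k)(dx).
\]
The integrand is bounded and tends to $0$ pointwise, and $\nu P^k\to\pi$ in total variation. So $\mu_k\to0$. Combining this with \eqref{eq:centered}, and with \eqref{eq:parts} for $\phi=\Psi$, gives
\[
\Bigl\|\sum_{k=1}^n\min(|\theta_{k-1}|^2,|\theta_{k-1}|)\Bigr\|_p=o(\sqrt n).
\]
Together with \eqref{eq:lin}, this shows that
\begin{equation}\label{eq:final}
\Bigl\|\sqrt n\,\bar A\bar\theta_n+n^{-1/2}\sum_{1\le i<N(n)}\xi_i\Bigr\|_p\to0 .
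\end{equation}
As $\mu_k\le C$, the left side is also bounded uniformly over $\cN$.

\emph{Step 4: the martingale.} We have $|\xi_i|\le CM_i$, so $n^{-1/2}\sum_i\xi_i$ is bounded in $L^p$ uniformly over $\cN$. The conditional law of $\xi_i$ depends only on $X_{T_i}$. Write
\[
\Sigma(X_{T_i})=\E^i(\xi_i\xi_i^\top),\qquad v_R(X_{T_i})=\E^i(|\xi_i|^p;|\xi_i|>R).
\]
These functions are bounded on $D$, and $\int_Dv_R\,d\pi\to0$ as $R\to\infty$. By \eqref{eq:reindex} and the ergodic theorem, the conditional covariances of $n^{-1/2}\sum_i\xi_i$ add up to a matrix that converges to $\int_D\Sigma\,d\pi$, and Lindeberg's condition holds. The martingale central limit theorem therefore applies.

Now truncate $\xi_i$ at $R$ and recentre both parts. By Burkholder's inequality, the normalized sum of the bounded parts is bounded in $L^{2p}$. The $L^p$ norm of the other normalized sum has upper limit at most $C(\int_Dv_R\,d\pi)^{1/p}$. So the $p$th powers are uniformly integrable. Finally, \eqref{eq:poisson} with $Z_i\equiv0$ shows that $\sum_{k\le n}\delta(X_k)-\sum_i\xi_i$ is bounded in $L^p$. Hence $\Gamma=\int_D\Sigma\,d\pi$, and (iv) follows from \eqref{eq:final}.
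\end{proof}

\subsection{Proofs of Theorems~\ref{thm:drift} and \ref{thm:moments}}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
We show that each statement is equivalent to
\begin{equation}\label{eq:exc0}
\sup_{x\in D}\E_x\prod_{j=1}^\tau\{1+\lambda L(X_j)\}^p<\infty\qquad\text{for some }\lambda>0 .
\end{equation}
Suppose that \eqref{eq:exc0} holds at $2\lambda$. Step 2 above applies with $\alpha=0$, $k_0=1$ and this fixed $\lambda$, for all small $\epsilon\le\min(1,\lambda/\ell)$. Its constants do not depend on $\epsilon$, and $t_n=\epsilon n$. So \eqref{eq:return} and \eqref{eq:last} give (ii). Clearly (ii) implies (iii). If (iii) holds, take $a=-L$ outside $D$ and a large constant on $D$. Then \eqref{eq:necessity} with $\alpha=0$ and $\lambda=\epsilon/2$ gives \eqref{eq:exc0}.

Next assume \eqref{eq:exc0}. Put $V=1$ on $D$ and $V(x)=\E_x\prod_{j=0}^{\tau-1}\{1+\lambda L(X_j)\}^p$ outside $D$. Then $PV$ is bounded on $D$, and $V=(1+\lambda L)^pPV$ outside $D$. This gives \eqref{eq:drift}.

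Conversely, assume \eqref{eq:drift}, and let $\alpha\in[0,1)$ and $\lambda>0$. Outside $D$,
\[
(1+\lambda j^{-\alpha}L)^pPV\le\kappa_jV,\qquad\kappa_j=\max\{1,\rho^{1/p}+\lambda j^{-\alpha}K^{1/p}\}^p .
\]
So the process $V(X_n)\prod_{1\le j<n}\kappa_j^{-1}\{1+\lambda j^{-\alpha}L(X_j)\}^p$, $n\ge1$, stopped at $\tau$, is a supermartingale. By Fatou's lemma,
\[
\E_\nu\prod_{j=1}^\tau\{1+\lambda j^{-\alpha}L(X_j)\}^p\le(1+\lambda\sup_DL)^p\,\nu(PV)\prod_{j\ge1}\kappa_j .
\]
The infinite product is finite for all $\lambda$ if $\alpha>0$, and for small $\lambda$ if $\alpha=0$. This proves \eqref{eq:exc0} and the claims about $\cN$. Lastly, $\E_x\{PV(X_j);\tau>j\}\le\rho^jPV(x)$ by induction. Kac's formula then gives $\pi(V)=\pi(PV)\le\sup_DPV/(1-\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Part (iii) is contained in Lemma~\ref{lem:holder}(ii).

(i) The chain is hyperbounded, so it has a spectral gap. Let $D_0$ be a base for $L$, and let $\mathcal D$ be as in Lemma~\ref{lem:base}. It suffices to find $\lambda>0$ with
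\begin{equation}\label{eq:killed}
\sup_{D\in\mathcal D}\E_\pi\Bigl[\prod_{j=1}^n\{1+\lambda L(X_j)\}^p;\tau_D>n\Bigr]\le C\e^{-cn}.
\end{equation}
Indeed, $L$ is bounded on $D_0$, so summing over $n$ verifies the hypothesis of Lemma~\ref{lem:base}(ii) with $\Phi_n$ equal to this product. The conclusion of that lemma is \eqref{eq:exc0}.

Write $q=p_1r$ with $p_1>p$ and $r>r_\infty$, and put $f=(1+\lambda L)^{p_1}-1$. Expanding the product and using Lemma~\ref{lem:holder}(iii), we get
\[
\E_\pi\prod_{j=1}^n\{1+\lambda L(X_j)\}^{p_1}=\sum_{I\subset\{1,\ldots,n\}}\E_\pi\prod_{k\in I}f(X_k)\le(1+K\|f\|_r)^n .
\]
Here $\|f\|_r\to0$ as $\lambda\to0$. H\"older's inequality and Lemma~\ref{lem:base}(i) now give \eqref{eq:killed} for small $\lambda$.

(ii) Some $I$ has $r(I)>q/p$. So there is $L\ge1$ in $L^q(\pi)$ with $\E_\pi\prod_{k\le n}L(X_k)^p=\infty$ for all $n\ge\max I$. Choose $t\in[1,2]$ such that $\epsilon_kt2^j\ne1$ for all integers $k\ge1$ and $j\ge0$. Put $a=t\,2^{\lceil\log_2L\rceil}$, so that $L\le a\le4L$. For each $k$, the ratio $|1-\epsilon_ka|/a$ is bounded away from zero. Thus $|\theta_n|\ge c_n\prod_{k\le n}L(X_k)$ with $c_n>0$.

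(iv) Put $s=2q/(q+p)<2$. Then \eqref{eq:hyp} says that $P:L^s\to L^{s'}$ is bounded, where $s'$ is the conjugate exponent. If it holds, the chain is hyperbounded. Let $g=(1+\lambda L)^{p/2}$. Multiplication by $g-1$ maps $L^2$ to $L^s$, and $L^{s'}$ to $L^2$, with norm at most $\|g-1\|_{2q/p}$. This tends to $0$ with $\lambda$, so $\|gPg-P\|_{L^2\to L^2}\to0$. By Lemma~\ref{lem:base}(i), for small $\lambda$ the powers of $\mathsf T=\chi gPg\chi$ decay geometrically in norm, uniformly over $\mathcal D$. The expectation in \eqref{eq:killed} equals $\langle g\chi,\mathsf T^{n-1}(g\chi)\rangle_{L^2(\pi)}$, so \eqref{eq:killed} holds.

For the converse, note that \eqref{eq:drift} gives $L^pPV\le KV$ on all of $S$ after enlarging $K$, and that $\pi(V)<\infty$. Let $0\le u\in L^s(\pi)$, and take the function $V$ belonging to $L=1+u^{s/q}$. If $P$ is reversible, the Cauchy--Schwarz inequality and the symmetry of $(X_1,X_2)$ give
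\[
\E_\pi u(X_1)u(X_2)\le\E_\pi\frac{u(X_1)^2V(X_2)}{V(X_1)}\le K\pi(u^2L^{-p})\le K\pi(u^s)<\infty .
\]
If $q=p$, then $u\le L^p\le KV$, and so $\E_\pi u(X_1)u(X_2)\le K\pi(L^pPV)\le K^2\pi(V)<\infty$. In both cases Lemma~\ref{lem:holder}(i) gives \eqref{eq:hyp}. For $q=p$, apply \eqref{eq:hyp} to the indicators of a countable generating algebra to obtain $P(x,\cdot)\le K\pi$ almost everywhere. The reverse implication is immediate.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

\begin{proof}[Proof of part \textup{(i)}]
Apply Lemma~\ref{lem:good} to $L=1+|A|$. Call an excursion that starts at time $k$ \emph{good} if the shifted event $G_k$ occurs, and use the notation of that lemma for the shifted variables. Run the recursion over this excursion from a value $z$, and call the iterates $z_j$. With $L_j=L(X_{k+j})$ and $p_j=\prod_{l\le j}(1+\epsilon_kL_l)$, induction gives $|z_j-z|\le|z|(p_j-1)+C\epsilon_kjp_j$. Since $\sum_j\epsilon_kL_jp_{j-1}=\Pi_k'$, this and \eqref{eq:steps} yield, for large $k$,
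\begin{align}
\max_{j\le\tau}|z_j-z|&\le|z|\Pi_k'+C\epsilon_k\tau(1+\Pi_k'),\label{eq:h1}\\
\Bigl|z_\tau-z+\epsilon_k\sum_{j=1}^\tau F(z,X_{k+j})\Bigr|&\le|z|\Pi_k''+C\epsilon_k\tau(1+|z|)\Pi_k' .\label{eq:h2}
\end{align}

Fix $k_0$ and $R$. Put $i_0=N(k_0)$ and $Z_{i_0}=\theta_{T_{i_0}}\one\{|\theta_{T_{i_0}}|\le R\}$. For $i\ge i_0$, obtain $Z_{i+1}$ by running the recursion from $Z_i$ if the $i$th excursion is good, and put $Z_{i+1}=Z_i$ otherwise. Let $\Omega_0$ be the event that $|\theta_{T_{i_0}}|\le R$ and all these excursions are good. On $\Omega_0$ we have $Z_i=\theta_{T_i}$, and
\[
\Pp(\Omega_0^c)\le Ck_0^{-\gamma}+\Pp(|\theta_{T_{i_0}}|>R).
\]
This can be made arbitrarily small by choosing first $k_0$ and then $R$.

We check \eqref{eq:hyps} for $p=2$ and $\eta_0=\gamma/(2\epsilon_0)$. The first bound and $J<\infty$ follow from the exponential moments of $\tau$. On $\{T_i=k\}$, use \eqref{eq:h1} and \eqref{eq:h2} if the excursion is good; in that case $\tau\le h_k$ and $W_i\le C$. Otherwise use $y_i=0$ and $|F_i(z)|\le\sigma_1|z|+C\tau$, together with $\E_x(\tau;G_k^c)\le Ck^{-1/2}$. Lemma~\ref{lem:good} gives
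\begin{align*}
\bigl|\E^i\{y_i+\epsilon_kF_i(Z_i)\}\bigr|&\le Ck^{-\gamma}\epsilon_k|Z_i|+C\epsilon_k^2h_k(1+|Z_i|)+C\epsilon_kk^{-1/2},\\
\E^i(W_i|y_i|^2)&\le Ck^{-\gamma}\epsilon_k|Z_i|^2+C\epsilon_k^2(1+h_k^2\epsilon_k).
\end{align*}
So Lemma~\ref{lem:stable} applies when $k_0$ is large, and $\E|Z_{N(k)}|^2\le C\epsilon_k$ for $k\ge k_0$.

From now on, sums over $i$ run over $i_0\le i<N(n)$. Call a quantity \emph{negligible} if its product with $\one_{\Omega_0}$ is $o_{\Pp}(\sqrt n)$. With $H(z,x)=(A(x)-\bar A)z$, we have the identity
\begin{equation}\label{eq:hdec}
\bar A\sum_i\tau_iZ_i+\sum_iF_i(0)=-\sum_i\frac{y_i}{\he_i}+\sum_i\frac{y_i+\he_iF_i(Z_i)}{\he_i}-\sum_iH_i(Z_i).
\end{equation}
We show that the three sums on the right are negligible.

On $\Omega_0$ we have $\he_i^{-1}-\he_{i-1}^{-1}\le Ch_{T_i}T_i^{\alpha-1}$ for $i>i_0$. By summation by parts, the first sum is $O_{\Pp}(h_nn^{\alpha/2})$ on $\Omega_0$. By \eqref{eq:h2} and Lemma~\ref{lem:good}, the absolute value of the second sum has expectation on $\Omega_0$ at most
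\[
C\sum_{k\le n}(k^{-1/2-\gamma}+h_k\epsilon_k)=o(\sqrt n).
\]
By \eqref{eq:h1}, $\E\sum_i|y_i|\le Ch_nt_n$. So \eqref{eq:poisson} replaces the third sum by the martingale $\sum_i\xi_i(Z_i)$ with a negligible error. Since $|\xi_i(z)|\le C\sigma_1|z|$ and $1<q_1<2$, Burkholder's inequality gives
\[
\Bigl\|\sum_i\xi_i(Z_i)\Bigr\|_{q_1}\le C\Bigl(\sum_{k\le n}\epsilon_k^{q_1/2}\Bigr)^{1/q_1}\le Cn^{1/q_1-\alpha/2}.
\]
This is $o(\sqrt n)$, because $q_1>2/(1+\alpha)$.

Finally, by \eqref{eq:h1}, the sum over $i$ of $\tau_i\max_j|\theta_{T_i+j}-Z_i|$ has expectation at most $Ch_n^2t_n$ on $\Omega_0$. Also $T_{N(n)}-n\le h_n$ on $\Omega_0$ when $n>T_{i_0}$. So the left side of \eqref{eq:hdec} differs negligibly from $n\bar A\bar\theta_n+\sum_{k\le n}\delta(X_k)$. Thus
\[
\sqrt n\,\bar A\bar\theta_n=-n^{-1/2}\sum_{k\le n}\delta(X_k)+o_{\Pp}(1).
\]
The spectral gap gives an $L^2(\pi)$ solution of the Poisson equation for $\delta$, so the right side converges in law to $N(0,\Gamma)$.
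\end{proof}

\begin{proof}[Proof of part \textup{(ii)}]
Choose a finite set $I$, of size $m$ say, and $\gamma\in(0,\alpha)$ such that
\[
q(\beta+\gamma)<r(I),\qquad\text{where }\beta=\{1+(2m-1)\alpha\}/2 .
\]
Take $r$ strictly between $q(\beta+\gamma)$ and $r(I)$. There is $L\ge1$ in $L^q(\pi)$ with $\E_\pi\{\prod_{k\in I}L(X_k)\}^{q/r}=\infty$. Since $q/r<1/(\beta+\gamma)$, infinitely many $n$ satisfy
\begin{equation}\label{eq:cluster}
\varpi:=\Pp_\pi\Bigl\{\prod_{k\in I}L(X_k)>n^{\beta+\gamma}\Bigr\}\ge\frac1n .
\end{equation}
Select such integers $n_1<n_2<\cdots$ with $n_j^2\le\log n_{j+1}$. Put $a=L$ on $\bigcup_j\{2/\epsilon_{n_j}\le L\le n_j^2\}$, and $a=1$ elsewhere. Then $1\le a\le L$.

Let $n=n_j$ be large and $\epsilon=\epsilon_n$. With probability $1-O(1/n)$ we have $L(X_k)\le n^2$ for all $k\le n$. In studying $\bar\theta_n$ we may therefore redefine $a$ to equal $L$ on $\{L>n^2\}$. Put $\mu_k=1-\epsilon_ka(X_k)$. Then
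\[
n\bar\theta_n=-\sum_{i=1}^n\epsilon_i\zeta_iR_i,\qquad R_i=\sum_{k=i}^n\prod_{i<l\le k}\mu_l,\qquad R_{k-1}=1+\mu_kR_k .
\]
Apply the Paley--Zygmund inequality conditionally on the chain. It then suffices to prove that
\begin{equation}\label{eq:bigvar}
\Pp\Bigl(n^{-1}\sum_{i=1}^n\epsilon_i^2R_i^2\ge cn^\gamma\Bigr)\ge c .
\end{equation}

Call a time $k\in[n/2,n]$ \emph{large} if $L(X_k)\ge2/\epsilon$, and \emph{ordinary} otherwise. At a large time, $|\mu_k|\ge\epsilon L(X_k)/2\ge1$. At an ordinary time, $1-2\epsilon\log n\le\mu_k\le1$. Let $w=\lfloor n^{-\gamma/3}/\epsilon\rfloor$ and $h=h_n$, so that $\max I<h\le w$. Any product of at most $2w$ ordinary multipliers is at least $1/2$. Iterating the recursion for $R$, we find that for $n/2\le k\le k'\le n$ with $k'-k\le2w$,
\begin{equation}\label{eq:persist}
|R_k|\ge(|R_{k'}|-4w)\prod_{k<l\le k'}|\mu_l| .
\end{equation}
For $0.6n\le i\le0.9n$, define the events
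\[
A_i=\Bigl\{\prod_{k\in i+I}L(X_k)>n^{\beta+\gamma}\Bigr\},\qquad B_i=\{|R_{i+h}|\ge5w\}.
\]
On $A_i\cap B_i$, \eqref{eq:persist} gives, for all $k\in[i-w,i]$,
\[
|R_k|\ge\frac w2\prod_{l\in i+I}\frac{\epsilon L(X_l)}2\ge cw\epsilon^mn^{\beta+\gamma}\ge cw(n\epsilon)^{1/2}n^\gamma .
\]
Hence $n^{-1}\sum_k\epsilon_k^2R_k^2\ge c(w\epsilon)^3n^{2\gamma}\ge cn^\gamma$ on that event. It remains to show that $Y=\sum_i\one_{A_i\cap B_i}$ is positive with probability at least $c$.

Let $k$ be ordinary. If $R_k\le5w$, then $R_{k-1}\ge R_k+1/2$. If $R_k\ge5w$, then $R_{k-1}\ge5w$. So in a run of $50w$ ordinary times, $|R_k|<5w$ for at most $20w+1$ of them. A given interval of length $50w$ contains a large time with probability at most $25w\epsilon\pi(L)\to0$. Therefore $\sum_i\Pp(B_i)\ge cn$.

The event $B_i$ depends only on times after $i+h$. By the spectral gap,
\[
|\Pp(A_i\cap B_i)-\varpi\Pp(B_i)|\le C\e^{-ch}=o(1/n).
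\]
With \eqref{eq:cluster}, this gives $\E Y\ge cn\varpi$. The spectral gap also gives $\operatorname{Var}(\sum_i\one_{A_i})\le Cn\varpi$, so $\E Y^2\le C(n\varpi)^2$. Thus $\Pp(Y>0)\ge(\E Y)^2/\E Y^2\ge c$, which proves \eqref{eq:bigvar}.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Let $\lambda_I$ be the largest eigenvalue of the covariance matrix of $(X_k)_{k\in I}$. The density of this vector is at most $C\exp\{-|x|^2/(2\lambda_I)\}$. For $r>\lambda_I$, H\"older's inequality gives $\int f(x)\e^{-x^2/(2\lambda_I)}dx\le C\|f\|_r$. On the other hand, $f(x)=\e^{x^2/(2\lambda_I)}$ lies in $L^r(\pi)$ for all $r<\lambda_I$, and its product over $I$ is not integrable. So $r(I)=\lambda_I$; see \citet{CDP15} for the sharp form of this inequality.

Changing signs replaces $\varrho$ by $|\varrho|$, and the largest eigenvalue of a nonnegative matrix increases with its entries. So consecutive times maximize $\lambda_I$. Row sums and the constant test vector give $r_\infty=(1+|\varrho|)/(1-|\varrho|)$.

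By the theorem of \citet{Nel73}, $P$ is a contraction from $L^s$ to $L^t$ when $1\le s\le t$ and $\varrho^2\le(s-1)/(t-1)$. Hence \eqref{eq:hyp} holds when $|\varrho|\le(q-p)/(q+p)$, that is, when $q\ge pr_\infty$. Parts (ii) and (iv) of Theorem~\ref{thm:moments} give the second claim. Lastly, $q_c=2/(1+\alpha)$ means that $r_m\le1+(m-1)\cdot2\alpha/(1+\alpha)$ for all $m$. The third claim follows from $r_2=1+|\varrho|$ and $r_m\le1+(m-1)|\varrho|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
(i) This follows from $\sum_{j\le n}\log(1+\lambda j^{-\alpha})\sim\lambda n^{1-\alpha}/(1-\alpha)$.

(ii) Take $D=\{0\}$. Since $X_j\le j$, the product in \eqref{eq:exc} is at most $\exp(C\tau^{1+s-\alpha})$. This is integrable for $s<\alpha$, because $\tau$ has an exponential moment. If $s\ge\alpha$, the paths that begin with $n$ upward steps contribute at least $u^n(1+\lambda)^{pn}$. For large $\lambda$ this is unbounded in $n$.

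(iii) Since $\zeta_1$ has a density, $P^n(x,\cdot)\to\pi$ in total variation, uniformly on compact sets. So Assumption~\ref{ass:chain} holds and compact sets are small.

Suppose that $\psi(c)<\infty$ with $c>c_*$. Choose $c'\in(c_*,c)$ and $\rho'\in(|\varrho|,1)$ with $2c'\log(1/\rho')\ge ps$. Put $V(x)=\exp\{c'\log^2(1+|x|)\}$. We have
\[
1+|\varrho x+\zeta_1|\le\max\Bigl\{\rho'(1+|x|),\ \frac{\rho'}{\rho'-|\varrho|}(1+|\zeta_1|)\Bigr\}.
\]
Therefore $PV\le CL^{-p}V+C\le KL^{-p}V$, and \eqref{eq:drift} holds with $D$ a large interval.

Now suppose that $\psi(c)=\infty$ and $c<c'<c_*$. Then $\Pp(|\zeta_1|>\e^u)\ge\e^{-c'u^2}$ for arbitrarily large $u$. Let $\kappa=\log(1/|\varrho|)$, $\eta\in(0,1)$ and $n=\lfloor(1-\eta)u/\kappa\rfloor$. With probability at least $2^{-n}\e^{-c'u^2}$, we have $|\zeta_1|>\e^u$ while $|\zeta_2|,\ldots,|\zeta_n|$ are at most a median of $|\zeta_1|$. For large $u$, on this event, $|X_j|\ge\e^{u-j\kappa}/2$ and $\epsilon_j|X_j|^s\ge2$ for all $j\le n$. Hence
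\[
\log\E|\theta_n|^p\ge\{c_*(1-\eta^2)-c'\}u^2-O(u\log u).
\]
For small $\eta$ this tends to infinity.
\end{proof}

\appendix

\section{Proofs of Lemmas~\ref{lem:lyap}--\ref{lem:stable}}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:lyap}]
The field $\bar F$ is Lipschitz and vanishes at $0$. Let $\varphi_t$ be the flow of $-\bar F$, and choose $T$ with $|\varphi_T(z)|\le|z|/2$ for all $z$. Put $U_0(z)=\int_0^T|\varphi_t(z)|\,dt$. By Gronwall's inequality, $U_0$ is Lipschitz and comparable to $|z|$. Its derivative along the flow is $|\varphi_T(z)|-|z|$, so $\nabla U_0\cdot\bar F\ge|z|/2$ almost everywhere.

Let $\chi$ be a smooth probability density supported in the unit ball, and set
\[
U(z)=\int U_0(z+\eta|z|y)\chi(y)\,dy,\qquad0<\eta\le1/2 .
\]
Then $U$ is Lipschitz and comparable to $|z|$. For $z\ne0$,
\[
\nabla U(z)=\int\nabla U_0(z+\eta|z|y)\chi(y)\,dy+O(\eta),\qquad\bar F(z)=\bar F(z+\eta|z|y)+O(\eta|z|).
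\]
Hence $\nabla U\cdot\bar F\ge(1/2-C\eta)|z|$, and we fix $\eta$ small. Finally, $U(z)$ is the integral of $U_0(u)$ against the kernel $(\eta|z|)^{-d}\chi\{(u-z)/(\eta|z|)\}$. This kernel is smooth in $z\ne0$ and supported in $|u|\le2|z|$, and its second derivatives in $z$ are $O(|z|^{-d-2})$. This gives the bound on $\nabla^2U$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
The kernel $Q(x,\cdot)=\Pp_x(X_\tau\in\cdot)$ on $D$ has invariant law $\pi_D=\pi(\cdot\mid D)$. Let $m$ be as in the definition of a small set. The first visit to $D$ after time $m$ is one of $T_1,\ldots,T_{m+1}$. The law of its location has a nonzero minorant that does not depend on the starting point in $D$. Thus $\bar Q=(m+1)^{-1}\sum_{i=1}^{m+1}Q^i$ satisfies Doeblin's condition.

Write $I-\bar Q=(I-Q)\mathsf p(Q)$ with a polynomial $\mathsf p$. On bounded functions $v$ with $\pi_D(v)=0$, the linear map $\mathsf Gv=\mathsf p(Q)\sum_{j\ge0}\bar Q^jv$ is bounded in the supremum norm, and $(I-Q)\mathsf Gv=v$. Put
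\[
v_z(x)=\E_x\sum_{j=1}^\tau H(z,X_j)-\bar H(z)/\pi(D).
\]
By Kac's formula, $\pi_D(v_z)=0$. Also $\|v_0\|_\infty\le C$ and $\|v_z-v_{z'}\|_\infty\le C|z-z'|$. So $g(z,\cdot)=\mathsf Gv_z$ has the stated properties.

If $\bar H=0$, the sum in \eqref{eq:poisson} equals
\[
g(Z_{i_0},X_{T_{i_0}})-g(Z_{i_1},X_{T_{i_1}})+\sum_{i_0\le i<i_1}\{g(Z_{i+1},X_{T_{i+1}})-g(Z_i,X_{T_{i+1}})\},
\]
and the bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:excursion}]
Put $u_j=\ell\epsilon_{T_i+j}L_j$, $v_j=\lambda j^{-\alpha}L_j$ and $\Pi_j=\prod_{l\le j}(1+v_l)$. For $j\le\tau_i$ we have $u_j\le tv_j$, where $t=\min(1,\ell\he_i\tau_i^\alpha/\lambda)$. Since $|z_j-z_{j-1}|\le u_j(1+|z_{j-1}|)$, induction gives
\[
|z_j-z_0|\le(1+|z_0|)\Bigl\{\prod_{l\le j}(1+u_l)-1\Bigr\}\le t(1+|z_0|)(\Pi_j-1).
\]
In particular, $1+|z_j|\le(1+|z_0|)\Pi_j$. Moreover,
\[
\sum_jL_j\Pi_{j-1}\le\lambda^{-1}\tau_i^\alpha\sum_jv_j\Pi_{j-1}\le\lambda^{-1}\tau_i^\alpha\Pi_{\tau_i}.
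\]
The three bounds in \eqref{eq:path} follow, because $2\alpha\le1+\alpha\le2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Until $\omega$ and $\eta\le\eta_0$ are fixed, constants do not depend on them. Take $g$ from Lemma~\ref{lem:poisson} with $H=F$, and put
\[
\tilde Z_i=Z_i-\he_ig(Z_i,X_{T_i}),\qquad\tilde y_i=\tilde Z_{i+1}-\tilde Z_i,\qquad\beta_i=\omega|\tilde Z_i|+\he_i^{1/2}.
\]
For small $\omega$ we have $|Z_i|\le2|\tilde Z_i|+C\he_i$. Since $\he_i^{1/2}\le\omega$, it follows that $b_i+\he_i^{1/2}(1+|Z_i|)\le C\beta_i$. By \eqref{eq:steps},
\[
\bigl|\tilde y_i-y_i+\he_i\{g(Z_i,X_{T_{i+1}})-g(Z_i,X_{T_i})\}\bigr|\le C\he_i|y_i|+C\he_i^2\tau_i(1+|Z_i|).
\]
Now use \eqref{eq:hyps}, $\E^i\xi_i(Z_i)=0$ and $|\bar F(Z_i)-\bar F(\tilde Z_i)|\le C\beta_i$. We obtain
\[
\bigl|\E^i\tilde y_i+\he_i\bar F(\tilde Z_i)/\pi(D)\bigr|\le C\he_i\beta_i,\qquad\E^i(W_i|\tilde y_i|^p)\le C\he_i^{p/2}\beta_i^p .
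\]

By Lemma~\ref{lem:lyap}, $U^p(z+y)\le U^p(z)+\nabla(U^p)(z)\cdot y+C|y|^2(|z|+|y|)^{p-2}$. Write $U_i=U^p(\tilde Z_i)$. Since $\he_i^{p/2}\le\he_i$, Young's inequality gives
\begin{align*}
\E^iU_{i+1}&\le U_i-2c\he_i|\tilde Z_i|^p+C\he_i\bigl(|\tilde Z_i|^{p-1}\beta_i+|\tilde Z_i|^{p-2}\beta_i^2+\beta_i^p\bigr)\\
&\le U_i-c\he_i|\tilde Z_i|^p+C\he_i\beta_i^p .
\end{align*}
Let $w_i=\exp(\eta t_{T_i})$. From $\e^u-1\le\min(u,1)\e^u$ we get $w_{i+1}/w_i-1\le\min(\eta\he_i\tau_i,1)W_i$. Together with $U_{i+1}\le C(|\tilde Z_i|^p+|\tilde y_i|^p)$, this yields
\[
\E^i\{(w_{i+1}/w_i-1)U_{i+1}\}\le C\eta\he_i|\tilde Z_i|^p+C\he_i\beta_i^p .
\]
Since $\beta_i^p\le2^p(\omega^p|\tilde Z_i|^p+\he_i^{p/2})$, we can fix $\eta$ and $\omega$ so small that
\[
\E^i(w_{i+1}U_{i+1})\le w_iU_i+Cw_i\he_i^{1+p/2},\qquad i\ge i_0 .
\]
Both $i_0$ and $N(n)$ are bounded stopping indices, and $w_{N(n)}\ge\e^{\eta t_n}$. Hence
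\[
\e^{\eta t_n}\E U_{N(n)}\le CJ+C\sum_{k=k_0}^{n-1}\e^{\eta t_k}\epsilon_k^{1+p/2}.
\]
The last sum is at most $C\e^{\eta t_n}\epsilon_n^{p/2}$. For $\alpha=0$ it is a geometric sum. For $\alpha>0$, split it at $n/2$ and use $\sum_{k\le n}\epsilon_k\e^{\eta t_k}\le C\e^{\eta t_n}$ and $t_n-t_{\lfloor n/2\rfloor}\ge cn^{1-\alpha}$. Since $|Z_{N(n)}|^p\le CU_{N(n)}+C\epsilon_n^p$, the lemma follows.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:holder}--\ref{lem:good}}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:holder}]
(i) Otherwise there are $f_{k,j}\ge0$ with $\|f_{k,j}\|_r\le2^{-j}$ and $\E_\pi\prod_{k\in I}f_{k,j}(X_k)\ge j$. Then $f=\sum_{k,j}f_{k,j}$ contradicts the hypothesis.

(ii) Let $r_m<r<m$, and let $f\ge0$ be bounded. The variables $Y_j=P^{m-j}f(X_j)$, $1\le j\le m$, form a nonnegative martingale. Jensen's inequality, applied from right to left, gives $\E_\pi Y_1\cdots Y_m\ge\E_\pi Y_1^m$. By (i), $\|P^{m-1}f\|_m^m\le K\|f\|_r^m$. So a power of $P$ maps $L^r$ boundedly to $L^m$.

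Suppose more generally that a power of $P$ maps $L^a$ boundedly to $L^b$, where $1<a<b<\infty$. Interpolate with the contractions on $L^1$ and $L^\infty$. That power then maps $L^{1/u}$ to $L^{1/\phi(u)}$, where $\phi$ is continuous and $0<\phi(u)<u$ on $(0,1)$. The iterates of $\phi$ tend to $0$. Consequently,
\begin{equation}\label{eq:allhyp}
\text{for all }1<s<t<\infty\text{ there is }h\text{ with }\sup_{j\ge h}\|P^j\|_{L^s\to L^t}<\infty .
\end{equation}
This proves the first claim, and it shows that every hyperbounded chain satisfies \eqref{eq:allhyp}.

Let the chain be hyperbounded. Convergence in total variation gives $\|P^n-\pi\|_{L^\infty\to L^1}\to0$. Interpolation with the bound on $L^2$ gives $\|P^n-\pi\|_{L^4\to L^{4/3}}\to0$. Since $P^{n+2h}-\pi=P^h(P^n-\pi)P^h$, the spectral gap follows from \eqref{eq:allhyp}.

Next fix $u>1$. Put $s=2u/(u+1)$, so that $1/s=1/u+1/s'$. Let $h$ be given by \eqref{eq:allhyp} for the pair $(s,s')$, with bound $K_0\ge1$. If $Y\ge0$ depends only on $X_a,\ldots,X_b$, then by H\"older's inequality the map
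\[
v\mapsto\E_\pi\{Yv(X_b)\mid X_a=\cdot\,\}
\]
has norm at most $\|Y\|_u$ from $L^{s'}$ to $L^s$. Composing such maps with powers of $P$ gives
\begin{equation}\label{eq:blocks}
\E_\pi\prod_{i=1}^lY_i\le K_0^{\,l}\prod_{i=1}^l\|Y_i\|_u
\end{equation}
whenever the $Y_i\ge0$ depend on time intervals at mutual distance at least $h$. Splitting $I$ into residue classes modulo $h$ and using H\"older's inequality, we get $r_\infty\le hu$.

(iii) If the chain is not hyperbounded, then $r>m$ and H\"older's inequality suffices. Otherwise choose $r_0>r_m$, $u>1$ and an integer $N\ge2$ such that $r_0uv\le r$, where $v=N/(N-1)$. Take $h$ as in \eqref{eq:blocks}. Cut the time axis into intervals of length $h$ and colour them cyclically with $N$ colours. Let $I_c$ be $I$ with the points of colour $c$ removed. Each point of $I$ lies in $N-1$ of these sets, so
\[
\E_\pi\prod_{k\in I}f(X_k)\le\prod_{c=1}^N\Bigl\{\E_\pi\prod_{k\in I_c}f(X_k)^v\Bigr\}^{1/N}.
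\]
The set $I_c$ splits into at most $|I|$ nonempty pieces $I'$. They have diameter less than $Nh$ and at most $m$ points, and they lie at mutual distance at least $h$. Up to translation there are finitely many possible pieces. So (i) gives a single $K_1\ge1$ with
\[
\Bigl\|\prod_{k\in I'}f(X_k)^v\Bigr\|_u\le K_1\|f\|_{r_0uv}^{v|I'|}.
\]
Apply \eqref{eq:blocks}, and note that $\sum_cv|I_c|/N=|I|$. The claim follows with $K=K_0K_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
(i) By positivity, the operator norms on $L^2(\pi)$ satisfy
\[
\|(\chi P\chi)^h\|\le\|\chi P^h\chi\|\le1-\pi(D)+\|P^h-\pi\| .
\]
Take $h$ large. The tail bound follows from $\Pp_\pi(\tau_D>n)=\langle\chi,(\chi P\chi)^{n-1}\chi\rangle$.

(ii) Let $B>0$ bound $\E_\pi\Phi_{\tau_D}$ over $\mathcal D$, and put $R=2B/\pi(D_0)$. Define
\[
D_{i+1}=\{x\in D_0:\E_x\Phi_{\tau_{D_i}}\le R\},\qquad i\ge0 .
\]
By induction and Markov's inequality, every $D_i$ lies in $\mathcal D$. Shrinking a set increases its return time, so the $D_i$ decrease. Hence $D=\bigcap_iD_i\in\mathcal D$. By Harris recurrence, $\tau_D<\infty$ almost surely, and then $\tau_{D_i}=\tau_D$ for all large $i$. Monotone convergence gives $\E_x\Phi_{\tau_D}\le R$ for $x\in D$.
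\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Choose $q_c<q_1<q_2<\min(q,2)$. Put $s_m=q_1/r_m<2$ and $1+2\gamma_0=q_1/q_c$. By the definition of $q_c$,
\begin{equation}\label{eq:sm}
s_m\{m\alpha+(1-\alpha)/2\}\ge1+2\gamma_0,\qquad m\ge1 .
\end{equation}
So we can fix $m_0\ge2$ with $\alpha m_0s_{m_0}\ge1+\gamma_0$.

Let $\sigma_m(n)$ be the sum of $\prod_{j\in I}L(X_j)$ over the $m$-element subsets $I$ of $\{1,\ldots,n\}$. By Lemma~\ref{lem:holder}(iii), $\E_\pi\sigma_m(n)^{q_2/r_m}\le Cn^{2m}$ for $m\le m_0$. Take a base $D_0$ and a small $c>0$, and put
\[
\Phi_n=\e^{cn}+\sum_{m\le m_0}\sigma_m(n)^{s_m}.
\]
H\"older's inequality with exponent $q_2/q_1$ and Lemma~\ref{lem:base}(i) show that $\sum_n\E_\pi(\Phi_n;\tau_D\ge n)$ is bounded over $\mathcal D$. Lemma~\ref{lem:base}(ii) then gives a base $D\in\mathcal D$ with $\sup_{x\in D}\E_x\Phi_\tau<\infty$. As $s_1=q_1$, this proves the moment bounds on $\tau$ and $\sigma_1=\sigma_1(\tau)$.

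Write $\epsilon=\epsilon_k$, $h=h_k$, $y=(k\epsilon)^{1/2}$ and $Y_m=\epsilon^m\sigma_m(\tau)$. Then $\Pi_k'=\sum_{m\ge1}Y_m$ and $\Pi_k''=\sum_{m\ge2}Y_m$. By \eqref{eq:sm}, for $x\in D$ and $m\le m_0$,
\begin{equation}\label{eq:Ym}
\E_x(Y_m/y)^{s_m}\le Ck^{-1-2\gamma_0},\qquad\E_xY_{m_0}^{s_{m_0}}\le Ck^{-1-\gamma_0}.
\end{equation}
Define
\[
G_k=\{\tau\le h\}\cap\{Y_m\le y\text{ for all }m\le m_0\}\cap\{Y_{m_0}\le h^{-m_0}\}.
\]
Markov's inequality gives $\Pp_x(G_k^c)\le Ch^{2m_0}k^{-1-\gamma_0}$.

On $G_k$, take any $I\subset\{1,\ldots,\tau\}$ with $|I|\ge m_0$. The $m_0$ largest of the values $\epsilon L(X_j)$, $j\in I$, have product at most $h^{-m_0}$. So each of the remaining values is at most $1/h$. Therefore
\[
\sum_{m\ge m_0}Y_m\le(1+1/h)^hY_{m_0}\le3Y_{m_0}\qquad\text{on }G_k,
\]
and only the terms with $m\le m_0$ need to be estimated. Since $s_m<2$, \eqref{eq:Ym} gives
\[
\E_x(Y_m^2;G_k)\le Cy^2k^{-1-2\gamma_0}=C\epsilon k^{-2\gamma_0}.
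\]
Let $m\ge2$. If $s_m\le1$, then in the same way $\E_x(Y_m;G_k)\le Cyk^{-1-2\gamma_0}=Ck^{-2\gamma_0}(\epsilon/k)^{1/2}$. If $s_m>1$, then $\E_xY_m\le C\epsilon^2\le Ck^{-1/4}(\epsilon/k)^{1/2}$, because $\alpha>1/2$.

Finally, H\"older's inequality gives $\E_x(\sigma_1;G_k^c)\le Ck^{-(1-1/q_1)}$. Here $1-1/q_1>(1-\alpha)/2$, because $q_1>2/(1+\alpha)$. All the bounds in the lemma now hold for a sufficiently small $\gamma>0$.
\end{proof}

\end{document}
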